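# A SHORT PROOF OF THE BIAS BOUND FOR POLYNOMIAL SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

Huang (2003) showed that, with probability tending to one, the conditional bias of a least squares spline estimate is at most a constant times the $L_\infty$ distance from the regression function to the spline space. The space has fixed degree, contains the constants, is built on a shape-regular quasi-uniform partition and has a local basis that is stable on each cell. Its dimension is $o(n/\log n)$, and the design density is bounded away from zero and infinity. We give a short, self-contained proof of this theorem, and of the underlying $L_\infty$ stability of $L_2$ projections, in any dimension and under the same conditions. The proof tests the normal equations against one spline, obtained by damping the coefficients of the projection exponentially. It needs no inverse Gram matrix, decay lemma or iteration. We also derive the uniform asymptotic normality of the variance term under Huang's conditions.

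*AMS subject classifications.* Primary 62G08; secondary 62G20, 41A15.

*Key words and phrases.* Asymptotic normality, bias, least squares, regression spline, weighted norm.

## 1. Introduction.

A regression spline is fitted to all the data at once, so its value at a point generally depends on every observation. To justify confidence intervals at that point, one must show that approximation errors made elsewhere do not accumulate there. Zhou, Shen and Wolfe (1998) did this for univariate splines with nearly equally spaced knots. Huang (2003) gave a general theory that includes tensor products and splines on triangulations. The purpose of this paper is to simplify the proof of its main theorem.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has a density $p_X$ on a compact set $\mathcal X\subset\mathbb R^d$. Write $\mu(x)=E(Y|X=x)$ and $\sigma^2(x)=\operatorname{Var}(Y|X=x)$. Let $\hat\mu$ be the least squares estimate of $\mu$ in a linear space $G=G_n$ of dimension $N_n$, and let $\tilde\mu=E(\hat\mu|X_1,\dots,X_n)$. The error $\hat\mu-\mu$ is the sum of a variance term $\hat\mu-\tilde\mu$ and a bias term $\tilde\mu-\mu$.

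The difficulty lies in the bias term. Suppose that $G$ is a spline space containing the constants and satisfying Conditions 2.1 and 2.2 below, that $p_X$ is bounded away from zero and infinity, and that $N_n\log n/n\to0$. Theorem 5.1 of Huang (2003) states that, with probability tending to one,

$$\|\tilde\mu-\mu\|_\infty\le C\inf_{g\in G}\|\mu-g\|_\infty. \tag{1.1}$$

It rests on his Theorem A.1, which bounds the $L_\infty$ norm of $L_2$ projections onto such spaces.

Our argument is as follows. Let $g=\sum_j\alpha_jB_j$ be the projection of a bounded function $u$, expanded in the local basis, and fix a point $x$. Multiply each coefficient by a weight that decreases exponentially, but slowly, with the distance from $x$. The result $v$ is still in $G$, and on each cell it is nearly a constant multiple of $g$. The single equation $(g,v)=(u,v)$ then bounds a weighted $L_2$ norm of $g$ by three times that of $u$. Since the weight is concentrated near $x$, this bounds $g(x)$.

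Section 2 states the conditions and compares empirical and theoretical norms. Section 3, which is not needed for (1.1), treats the variance term and covers Theorems 3.1 and 4.1 of Huang (2003). Section 4 deduces (1.1) from the stability theorem, which is proved in the Appendix. The only outside results used are Bernstein's inequality for real random variables and, in Section 3, the Lindeberg–Feller theorem.

There are two usual routes to the stability theorem. Huang (2003) follows Douglas, Dupont and Wahlbin (1975); see also de Boor (1976) and von Golitschek and Schumaker (2002). He splits $u$ into pieces supported on single cells and arranges the cells in layers by a path distance. A recursion shows that the projection of each piece decays geometrically, and the pieces are added up after counting the cells in each layer. The comparison of norms needed for a random design is quoted from a separate manuscript.

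The second route bounds the inverse of the Gram matrix; see Descloux (1972), Demko (1977) and Demko, Moss and Smith (1984), and for regression Chen and Christensen (2015) and Cattaneo, Farrell and Feng (2020). The shortest version known to us combines a Neumann series with the Cauchy–Schwarz inequality, as Peng (2026, Appendix D.2.2) does for a piecewise linear basis. One bounds the extreme eigenvalues, tracks the nonzero entries of the matrix powers, counts the basis functions in a ball and sums a series. One must also pass from $u$ to a vector of inner products, and from coefficients back to a function. We replace these steps by an inequality on one cell, one use of orthogonality and the integral of $e^{-|t|}$. The saving comes from using the stability of the basis cell by cell, the form in which Huang assumes it. The matrix route needs only its global consequence.

Weighted norms are a known device. Exponential weights are familiar from Combes and Thomas (1973), and the closest precedents for our proof concern continuous finite elements under Lebesgue measure. Eriksson and Johnson (1995) and Boman (2006) prove stability of the $L_2$ projection for slowly varying weights. Bramble, Pasciak and Steinbach (2002) rescale nodal coefficients to obtain $H^1$ stability from a condition on local mass matrices. Diening, Storn and Tscherpel (2021) pass from decay estimates to weighted $L_2$ bounds and then to $L_p$ bounds. Our contribution is the observation that Huang's conditions make the rescaling of coefficients work at once, for the empirical measure and for any degree and smoothness, with no interpolation operator or eigenvalue calculation.

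Throughout, $\|f\|_\infty=\sup_{\mathcal X}|f|$. We write $|y|$ for the Euclidean length of a vector, $|S|$ for the Lebesgue measure of a set and $1_S$ for its indicator. Functions are assumed measurable, and constants in the conditions do not depend on $n$.

## 2. Projections and spline spaces.

### 2.1. *The empirical projection.*

Write $E_n(f)=n^{-1}\sum_if(X_i)$ and $E(f)=E[f(X)]$. Set $\langle f_1,f_2\rangle_n=E_n(f_1f_2)$, $\|f\|_n^2=E_n(f^2)$ and $\|f\|^2=E(f^2)$. Call $G$ *empirically identifiable* if $\|\cdot\|_n$ is a norm on $G$. In that case $\hat\mu$ is the unique solution in $G$ of the normal equations

$$\langle\hat\mu,g\rangle_n=\frac1n\sum_iY_i\,g(X_i),\qquad g\in G. \tag{2.1}$$

Taking conditional expectations gives $\tilde\mu=\Pi_n\mu$, where $\Pi_n$ is the orthogonal projection onto $G$ for $\langle\cdot,\cdot\rangle_n$.

### 2.2. *Conditions on the spline space.*

Let $\Delta=\Delta_n$ be a finite partition of $\mathcal X$ into Borel sets, called cells, and let $h=h_n$ be the largest diameter of a cell. Except in Section 3, each member of $G$ agrees on each cell with a polynomial of total degree at most $m$, where $m$ is fixed.

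**CONDITION 2.1.** For some constant $\kappa>0$, every cell contains a ball of radius $\kappa h$.

Given a basis $\{B_j\}$ of $G$, let $I_\delta$ be the set of $j$ such that $B_j$ is not identically zero on the cell $\delta$. Let $S_j$ be the union of the cells $\delta$ with $j\in I_\delta$.

**CONDITION 2.2.** There are constants $L$ and $0<c_1\le c_2$ and a basis $\{B_j\}$ of $G$ with the following properties.

(i) Each $S_j$ is connected and consists of at most $L$ cells.

(ii) For every cell $\delta$ and all real coefficients $\alpha_j$,

$$c_1h^d\sum_{j\in I_\delta}\alpha_j^2\le\int_\delta\Big(\sum_j\alpha_jB_j\Big)^2dy\le c_2h^d\sum_{j\in I_\delta}\alpha_j^2 .$$

Condition 2.1 follows from parts (ii) and (iii) of Huang's Condition A.2, and Condition 2.2 is his Condition A.3. We do not need the cells to be polyhedral or to meet face to face.

Note that $\operatorname{diam}S_j\le Lh$. Indeed, for $y\in S_j$, the image of $S_j$ under $z\mapsto|z-y|$ is an interval that contains 0 and is covered by $L$ sets of diameter at most $h$.

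### 2.3. *Norms on a cell.*

The next two lemmas are standard, and some form of them enters the earlier proofs as well. The second takes the place of Huang's Lemma A.1.

**LEMMA 2.1.** *Under Condition* 2.1, *there is a constant $M=M(d,m,\kappa)$ such that*

$$\sup_\delta f^2\le Mh^{-d}\int_\delta f^2\,dy$$

*for every cell $\delta$ and every polynomial $f$ of degree at most $m$.*

PROOF. The cell lies between concentric balls of radii $\kappa h$ and $h$. Translate and rescale so that they are centered at the origin with radii $\kappa$ and 1. The supremum norm on the larger ball and the $L_2$ norm on the smaller are norms on the same finite-dimensional space of polynomials, so they are equivalent. □

**LEMMA 2.2.** *Suppose Condition* 2.1 *holds and $p_X\ge p_1>0$. Let $q=\binom{m+d}{d}$ and $0<\eta\le1$. Outside an event of probability at most*

$$2q^2(\#\Delta)\exp\Big(-\frac{p_1\eta^2nh^d}{4Mq^2}\Big),$$

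*we have $|E_n(f^21_\delta)-E(f^21_\delta)|\le\eta E(f^21_\delta)$ for every cell $\delta$ and every polynomial $f$ of degree at most $m$.*

PROOF. Fix $\delta$, and let $\phi_1,\dots,\phi_q$ be a basis of the space of functions $f1_\delta$ that is orthonormal for $\|\cdot\|$. By Lemma 2.1, $\phi_r^2\le H:=M/(p_1h^d)$. Hence $|\phi_r\phi_s|\le H$ and $E(\phi_r^2\phi_s^2)\le H$.

Bernstein's inequality states that the average of $n$ independent centered variables, each bounded in absolute value by $R$ and of variance at most $V$, exceeds $t$ in absolute value with probability at most $2\exp\{-nt^2/(2V+2Rt/3)\}$. With $R=2H$, $V=H$ and $t=\eta/q\le1$, it gives

$$P\big(|E_n(\phi_r\phi_s)-E(\phi_r\phi_s)|>t\big)\le2\exp\{-nt^2/(4H)\}.$$

Exclude these events for all $r$, $s$ and $\delta$. For $f1_\delta=\sum_ra_r\phi_r$, the difference in the statement is then at most $t(\sum_r|a_r|)^2\le\eta\sum_ra_r^2=\eta E(f^21_\delta)$. □

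## 3. Uniform asymptotic normality of the variance term.

### 3.1. *General estimation spaces.*

In this section $G$ is any finite-dimensional space of bounded functions on which $\|\cdot\|$ is a norm. Set $A_n=\sup_{0\ne g\in G}\|g\|_\infty/\|g\|$. Let $\Lambda_n$ be the event that $\|g\|\le2\|g\|_n$ for all $g\in G$. On this event $G$ is empirically identifiable. Define

$$\xi=\frac{Y-\mu(X)}{\sigma(X)},\qquad T_n(x)=\frac{\hat\mu(x)-\tilde\mu(x)}{\sqrt{\operatorname{Var}(\hat\mu(x)|X_1,\dots,X_n)}}.$$

Here $x$ ranges over the points where some member of $G$ is nonzero, since elsewhere the ratio is $0/0$. Off $\Lambda_n$, $T_n(x)$ may be defined arbitrarily. Let $\Phi$ be the distribution function of $N(0,1)$.

**THEOREM 3.1.** *Let $\mathcal P$ be a class of distributions of $(X,Y)$ such that:*

(i) *$r_n:=\sup_{\mathcal P}A_n/\sqrt n\to0$ and $\sup_{\mathcal P}P(\Lambda_n^c)\to0$;*

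(ii) *for some constant $\tau$, $0<\sigma(y)\le\tau\sigma(z)$ for all $y,z\in\mathcal X$ and all members of $\mathcal P$;*

(iii) *$U(\lambda):=\sup_{\mathcal P}\sup_yE(\xi^21_{\{|\xi|>\lambda\}}|X=y)\to0$ as $\lambda\to\infty$.*

*Then there are numbers $\eta_n\to0$ such that, for all members of $\mathcal P$ and all $x$,*

$$\sup_t\big|P(T_n(x)\le t\,|X_1,\dots,X_n)-\Phi(t)\big|\le\eta_n\qquad\text{on }\Lambda_n. \tag{3.1}$$

*Consequently, $P(T_n(x)\le t)\to\Phi(t)$ uniformly in $t$, in $x$ and over $\mathcal P$.*

REMARK 3.1. For errors independent of $X$, (ii) holds with $\tau=1$, and (i) and (iii) follow from (4.1)–(4.3) of Huang (2003). This gives his Theorem 4.1. A class with one member gives his Theorem 3.1, whose tail condition is understood uniformly in $x$, as in the lemma used to prove it.

### 3.2. *Proof.*

As in Huber (1973) and Huang (2003), we check that no observation has a large weight. Since the weights are the values of a member of $G$, the definition of $A_n$ does this directly.

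PROOF OF THEOREM 3.1. Fix a design in $\Lambda_n$. There is a nonzero $k\in G$ with $g(x)=\langle g,k\rangle_n$ for all $g\in G$. By (2.1),

$$\hat\mu(x)-\tilde\mu(x)=\frac1n\sum_ik(X_i)\sigma(X_i)\xi_i,$$

where, given the design, the standardized errors $\xi_i$ are independent with mean 0 and variance 1. Thus $T_n(x)=\sum_ia_i\xi_i$, with

$$\sum_ia_i^2=1,\qquad\max_i|a_i|\le\frac{\tau\|k\|_\infty}{\sqrt n\,\|k\|_n}\le2\tau r_n .$$

For each $s>0$, the Lindeberg sum satisfies

$$\sum_ia_i^2E\big(\xi_i^21_{\{|a_i\xi_i|>s\}}\big|X_1,\dots,X_n\big)\le U\big(s/(2\tau r_n)\big)\to0 .$$

By the Lindeberg–Feller theorem and the continuity of $\Phi$, the left side of (3.1) tends to zero along every sequence of distributions in $\mathcal P$, points $x$ and designs in $\Lambda_n$. So does its supremum $\eta_n$ over these choices. Taking expectations gives $|P(T_n(x)\le t)-\Phi(t)|\le\eta_n+P(\Lambda_n^c)$. □

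## 4. The bias of the spline estimate.

We now prove Theorem 5.1 of Huang (2003), together with its uniformity over design densities.

**THEOREM 4.1.** *Suppose that Conditions* 2.1 *and* 2.2 *hold with no $I_\delta$ empty, that $0<p_1\le p_X\le p_2<\infty$, and that $N_n\log n/n\to0$. Then there are events $\Omega_n$, with $P(\Omega_n)\to1$ uniformly over such densities, on which $G$ is empirically identifiable and*

$$\|\Pi_n\mu-\mu\|_\infty\le C\inf_{g\in G}\|\mu-g\|_\infty$$

*for every bounded $\mu$. The constant $C$ depends only on $d$, $m$, $\kappa$, $L$, $c_2/c_1$ and $p_2/p_1$.*

PROOF. Every cell lies in some $S_j$, so $\#\Delta\le LN_n$, which is at most $n$ for large $n$. Every cell has volume at most $h^d$, so $|\mathcal X|\le LN_nh^d$ and hence $nh^d/\log n\to\infty$. Let $\Omega_n$ be the event on which the conclusion of Lemma 2.2 holds with $\eta=1/2$. By that lemma, $P(\Omega_n)\to1$ uniformly in $p_X$.

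On $\Omega_n$, the empirical measure satisfies Condition A.1 of the Appendix with $\gamma_1=p_1/2$ and $\gamma_2=3p_2/2$. In particular, $G$ is empirically identifiable. For any $g\in G$, Theorem A.1 gives

$$\|\Pi_n\mu-\mu\|_\infty=\|\Pi_n(\mu-g)-(\mu-g)\|_\infty\le(C_0+1)\|\mu-g\|_\infty.\qquad\square$$

REMARK 4.1. No $I_\delta$ is empty if $G$ contains the constants, as any space defined by smoothness conditions across cell boundaries does. The requirement is tacit in Huang (2003), where $N_n$ has the order $h^{-d}$. Without it, $G$ could be spanned by the indicator of one cell too small to contain any data, and $\hat\mu$ would be undefined.

REMARK 4.2. The proof also gives a local bound. Apply (A.3) below to $u=\mu-g$. On $\Omega_n$, for all $x\in\mathcal X$ and $g\in G$,

$$|\tilde\mu(x)-g(x)|^2\le\frac{36M}{p_1}\cdot\frac1{nh^d}\sum_ie^{-|X_i-x|/b}\,[\mu(X_i)-g(X_i)]^2,$$

where $b$ is a fixed multiple of $h$. Thus the bias at $x$ is controlled by $|\mu(x)-g(x)|$ and a kernel average of the squared approximation error around $x$.

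## APPENDIX: $L_\infty$ STABILITY FROM ONE TEST FUNCTION

Let $\nu=\nu_n$ be a finite Borel measure on $\mathcal X$. Write

$$(f_1,f_2)_\delta=\int_\delta f_1f_2\,d\nu,\qquad\|f\|_\delta^2=(f,f)_\delta,\qquad(f_1,f_2)=\sum_{\delta\in\Delta}(f_1,f_2)_\delta .$$

**CONDITION A.1.** There are constants $0<\gamma_1\le\gamma_2$ such that, for every cell $\delta$ and every $g\in G$,

$$\gamma_1\int_\delta g^2\,dy\le\|g\|_\delta^2\le\gamma_2\int_\delta g^2\,dy\qquad\text{and}\qquad\nu(\delta)\le\gamma_2|\delta| .$$

When $G$ contains the constants, the last inequality is the case $g=1$ of the preceding one, and this is exactly Huang's Condition A.1. For other spaces, see Remark A.1. The condition makes $(\cdot,\cdot)$ an inner product on $G$. Let $\Pi$ be the corresponding orthogonal projection onto $G$.

**THEOREM A.1.** *Under Conditions* 2.1, 2.2 *and* A.1, *every bounded function $u$ satisfies $\|\Pi u\|_\infty\le C_0\|u\|_\infty$, where*

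$$C_0^2=18M\,\frac{\gamma_2}{\gamma_1}\,(2KL)^d\int_{\mathbb R^d}e^{-|t|}\,dt,\qquad K=\Big(\frac{\gamma_2c_2}{\gamma_1c_1}\Big)^{1/2}.$$

PROOF. Fix $x\in\mathcal X$ and write $g=\Pi u=\sum_j\alpha_jB_j$. With $b=2KLh$, set

$$w(y)=e^{-|y-x|/b},\qquad w_\delta=\inf_\delta w,\qquad w_j=\inf_{S_j}w,\qquad v=\sum_jw_j\alpha_jB_j\in G .$$

If $j\in I_\delta$, then $\delta\subset S_j$ and $\operatorname{diam}S_j\le Lh$, so $e^{-1/(2K)}w_\delta\le w_j\le w_\delta$. Hence $|w_j-w_\delta|\le w_\delta/(2K)$. By Conditions A.1 and 2.2(ii),

$$\|v-w_\delta g\|_\delta^2\le\gamma_2c_2h^d\sum_{j\in I_\delta}(w_j-w_\delta)^2\alpha_j^2\le\frac{w_\delta^2}4\,\gamma_1c_1h^d\sum_{j\in I_\delta}\alpha_j^2\le\frac{w_\delta^2}4\|g\|_\delta^2. \tag{A.1}$$

Therefore $(g,v)_\delta\ge\frac12w_\delta\|g\|_\delta^2$ and $\|v\|_\delta\le\frac32w_\delta\|g\|_\delta$. Since $u-g$ is orthogonal to $v$,

$$\sum_\delta w_\delta\|g\|_\delta^2\le2(g,v)=2(u,v)\le3\sum_\delta w_\delta\|u\|_\delta\|g\|_\delta,$$

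and the Cauchy–Schwarz inequality yields

$$\sum_\delta w_\delta\|g\|_\delta^2\le9\sum_\delta w_\delta\|u\|_\delta^2. \tag{A.2}$$

On the left, keep only the cell $\delta_0$ containing $x$, for which $w_{\delta_0}\ge e^{-h/b}\ge e^{-1/2}>1/2$. By Lemma 2.1 and Condition A.1,

$$g(x)^2\le\frac M{\gamma_1h^d}\|g\|_{\delta_0}^2\le\frac{18M}{\gamma_1h^d}\sum_\delta w_\delta\|u\|_\delta^2. \tag{A.3}$$

Finally, $\|u\|_\delta^2\le\gamma_2|\delta|\,\|u\|_\infty^2$ and

$$\sum_\delta w_\delta|\delta|\le\int_{\mathbb R^d}w\,dy=(2KLh)^d\int_{\mathbb R^d}e^{-|t|}\,dt .$$

Thus $g(x)^2\le C_0^2\|u\|_\infty^2$. □

REMARK A.1. Huang's proof also uses a bound on $\nu(\delta)$ of order $h^d$. If $G$ does not contain the constants, such a bound cannot simply be omitted. Divide $[0,1]$ into intervals of length $h$. Give each interval one basis function, rising linearly from 0 to 1 on it and vanishing elsewhere. Let $\nu$ be Lebesgue measure plus a mass $h/s^2$ at the point $sh$, where $0<s<1$. Conditions 2.1 and 2.2 hold, and so do the inequalities for $g\in G$ in Condition A.1, with $\gamma_1=1$ and $\gamma_2=4$. Yet the first coefficient of $\Pi1$ is $3/8+3/(4s)$, which is unbounded as $s\to0$.
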